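\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ei}{Ei}

\title{\bf Generalization Beyond Kernels in Orthogonal Networks with Depth Comparable to Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation theory suggests that the ratio of depth $L$ to width $n$ controls feature learning in a multi-layer perceptron, and experiments suggest that orthogonal weights make the regime $L\sim n$ usable. We prove that this feature learning can give a superpolynomial gain in sample complexity. Consider a plain tanh network with critical orthogonal initialization, with all layers trained by gradient flow at the learning rates of the neural tangent kernel limit. If $n\to\infty$ with $L/n\to\rho$, for any $\rho>0$, the network learns a halfspace in high dimension $d$ to any mean squared test error $\delta$ from $d^{1+\eta}$ samples, for any $\eta>0$. The error drops abruptly at a time of order $\sqrt{d/\rho}$, whose constant we compute. The same network with $L\le n/(\log n)^4$ needs $d^{\Omega(1/\delta^2)}$ samples, as does every kernel method. The effect is nonperturbative: no predictor of bounded degree in the labels reproduces it.
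\end{abstract}

\section{Introduction}

At infinite width and fixed depth, a multi-layer perceptron (MLP) in the standard kernel scaling trains as a linear model, governed by a frozen neural tangent kernel (NTK)~\cite{JGH}. The leading corrections scale with the aspect ratio $L/n$~\cite{HN,RYH}. A central thesis of the effective theory of Ref.~\cite{RYH} is that these corrections, by letting the network learn features, make deep finite networks better than kernels. With Gaussian weights, however, the same ratio controls the fluctuations between initializations, and the theory is confined to $L/n\ll1$.

Day, Kahn, and Roberts~\cite{DKR} found that orthogonal weights separate the two effects. In critical tanh networks the normalized correlators saturate with depth, a result since derived from the finite-width recursions in Ref.~\cite{GG}. They suggested that feature learning survives while the noise is suppressed, to the benefit of generalization and training speed at $L\sim n$. They also pointed out that statistics at initialization cannot settle this, and left open whether such deep networks are of any benefit. The question underneath is whether a nonzero aspect ratio lets a trained MLP learn something that its kernel limit cannot.

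In this paper, we show that it does. We use the setting of the experiments in Ref.~\cite{DKR}: an unmodified tanh activation, order-one inputs and labels, full-batch training of all layers, mean squared error (MSE) on a classification task, and early stopping. For halfspaces in dimension $d$, any fixed positive aspect ratio reduces the sample size from $d^{\Omega(1/\delta^2)}$ to almost $d$. It also reduces the training time from order $d$ to order $\sqrt d$. The width is taken to infinity before the dimension, so the gain cannot be attributed to a finite number of neurons.

The mechanism has three steps. The first layers build a fixed random feature map. The bulk of the network then amplifies one data-dependent direction by a factor of about $\sqrt d$, through an exactly solvable flow that blows up in finite time. Finally, the weak nonlinearities of the last layers combine into a single sigmoidal neuron, whose direction, gain, and amplitude are all trainable. The last step is the hardest, because we cannot solve for it and the trajectory must pass a degenerate saddle at the best linear predictor. We control it by bounding the length of the whole training path.

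This paper is organized as follows. Sec.~\ref{sec:prelim} fixes notation and states the results. Sec.~\ref{sec:model} describes the network at fixed aspect ratio by an exactly solvable forward pass. Sec.~\ref{sec:learning} proves the generalization theorem. Sec.~\ref{sec:lower} proves the lower bounds and discusses earlier work, and Sec.~\ref{sec:conclusion} concludes. The finite-width estimates are in Appendix~\ref{app}.

\section{Notation and preliminaries}
\label{sec:prelim}

Inputs are uniform on the sphere $|x|^2=d$ in $\RR^d$. Labels satisfy $|y|\le y_{\max}$ and $\E[y\,|\,x]=\sign(v\cdot x)$ for an unknown unit vector $v$. This covers exact labels and, after rescaling, random label flips. We write $\E_P$ for the average over $P$ independent training examples and $\E_x$ for the population average.

The network has $L$ hidden layers of width $n$:
\be
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\tanh(z^{(\ell)}),\qquad f=z^{(L+1)}\in\RR .
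\ee
The initial weights are independent and critical. The square matrices are Haar orthogonal, $W^{(L+1)}$ is a uniform unit row vector, and $W^{(1)}$ is $\sqrt{n/d}$ times $d$ columns of a Haar matrix. Each entry thus has variance $1/n_{\ell-1}$, where $n_0=d$ and $n_\ell=n$ for $\ell\ge1$. We train with the weight learning rates of Refs.~\cite{RYH,DKR}, in the limit of small steps:
\be
\label{eq:GF}
\frac{dW^{(\ell)}}{dt}=-\frac1{n_{\ell-1}}\nabla_{W^{(\ell)}}\cL,\qquad \cL=\tfrac12\E_P(f-y)^2 .
\ee
There are no biases. Equivalently, biases start at zero and each example is accompanied by $(-x,-y)$, which makes their gradients vanish. The test and training errors are
\be
\cE=\E_x\big(f-\sign(v\cdot x)\big)^2,\qquad \hE=\E_P[f^2-2yf]+1 .
\ee
For exact labels $\hE$ is the training MSE. Let $t_\delta$ be the first time at which $\hE\le\delta$.

\begin{theorem}
\label{thm:main}
Fix $\rho>0$, $\eta>0$, $\delta\in(0,1)$, and $y_{\max}$, and let $P=P(d)\ge d^{1+\eta}$. Set
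\be
t_*=\mu\sqrt{\frac{\pi d}{k_1\rho}},
\ee
where $\mu=1.4513\ldots$ is the positive zero of the logarithmic integral and $k_1>0$ is the absolute constant in Eq.~(\ref{eq:kernel}). For every $\varepsilon>0$,
\be
\lim_{d\to\infty}\ \limsup_{n\to\infty,\ L/n\to\rho}\ \Pr\Big[\,|t_\delta/t_*-1|>\varepsilon\ \text{ or }\ \sup_{t\le t_\delta}|\cE(t)-\hE(t)|>\varepsilon\Big]=0 .
\ee
\end{theorem}

In particular the network stopped at $t_\delta$ has test error $\delta+o(1)$. Since $t_*$ does not depend on $\delta$, the learning curve is asymptotically a step.

For the converse, write $\frac2\pi\arcsin t=\sum_jc_jt^j$ and $\epsilon_q=\sum_{j\ge q}c_j$. Then $\epsilon_3=1-2/\pi$ and $\epsilon_q\asymp q^{-1/2}$.

\begin{theorem}
\label{thm:lower}
Let $v$ be uniformly random and fix an integer $q\ge1$.
\begin{enumerate}
\item[(a)] If a predictor lies in a space of functions that is independent of $v$ and has dimension $o(d^q)$, then $\liminf_{d\to\infty}\E[\cE]\ge\epsilon_q$.
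\item[(b)] If $P=o(d^q)$ and $L=L(n)\le n/(\log n)^4$, then for any finite times $t(d)$ the flow~(\ref{eq:GF}) satisfies $\liminf_{d\to\infty}\liminf_{n\to\infty}\E\big[\inf_{t\le t(d)}\cE(t)\big]\ge\epsilon_q$.
\end{enumerate}
\end{theorem}

Part (a) applies to any predictor in the span of $P$ kernel sections $\Theta(\cdot,x_i)$, with any label-independent kernel and any loss or regularizer. Error $\delta$ then requires $P=d^{\Omega(1/\delta^2)}$. It also applies to any predictor that is a polynomial of degree $m$ in the labels, since the coefficients span at most $(P+1)^m$ dimensions. The order-$1/n$ predictions of Ref.~\cite{RYH} have this form. No expansion of bounded degree can therefore reproduce Theorem~\ref{thm:main}.

\section{Exact forward pass at fixed aspect ratio}
\label{sec:model}

Let $K^{(1)}=1$ and $K^{(\ell+1)}=\E\tanh^2(\sqrt{K^{(\ell)}}Z)$ with $Z$ standard normal, so that $K^{(\ell)}=O(1/\ell)$. At infinite width, layer $\ell$ maps the correlation of two inputs by an odd power series. Its coefficients are the normalized squared Hermite coefficients of $\tanh(\sqrt{K^{(\ell)}}\,\cdot)$. They are nonnegative and sum to one, and the linear one is positive and equal to $1-O(\ell^{-2})$. The compositions of these series therefore converge, in the $\ell^1$ norm of their coefficients, to
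\be
\label{eq:kernel}
k(t)=\sum_{j\ \mathrm{odd}}k_jt^j,\qquad k_j\ge0,\quad \sum_jk_j=1,\quad k_1>0 .
\ee
Choose a Hilbert space containing $\RR^d$, and unit feature vectors
\be
\Phi(x)=\sqrt{k_1/d}\;x+\Psi(x),\qquad \Psi(x)\perp\RR^d,\qquad \langle\Phi(x),\Phi(x')\rangle=k(x\cdot x'/d).
\ee
Note that $|\langle\Psi(x),\Psi(x')\rangle|\le|x\cdot x'/d|^3$. Let $w$ be a unit vector orthogonal to all $\Phi(x)$.

In a frame that rotates with the initial weights, each deep layer is close to the identity, and the Haar average of its nonlinear part is $-|h|^2h/n$. With $s=\ell/L$, and with $A(s)/L$ the change in the weights, this suggests
\be
\label{eq:ODE}
\partial_sh=Ah-\rho|h|^2h,\qquad\text{solved by}\qquad h(s)=\frac{U(s)\Phi}{\big[2\rho\big(m_0+\int_0^s|U\Phi|^2\big)\big]^{1/2}} .
\ee
Here $U(s,s')$ is the propagator of $\partial_sU=AU$, and $U(s)=U(s,0)$. The constant $m_0$ vanishes in the limit, since $|z^{(1)}|^2=n$.

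For a path of vectors or operators on $[0,1]$, let $\|\cdot\|$ be the $L^2$ norm of its Euclidean or Frobenius norm. We define the \emph{limit model} by
\be
\label{eq:model}
f=\frac{N}{\sqrt{2\rho}\,M},\qquad N(x)=\langle w,U(1)\Phi(x)\rangle,\qquad M(x)=\|U(\cdot)\Phi(x)\|,
\ee
trained by $\partial_tA=-\rho\nabla_A\cL$ from $A=0$. The flow exists for all time, because $\|A\|^2\le\rho t\cL(0)$. It acts only on the span of $w$ and the training features.

\begin{proposition}
\label{prop:limit}
Fix $d$, the training set, and $t_{\max}$. As $n\to\infty$ with $L/n\to\rho$, the errors $\cE(t)$ and $\hE(t)$ of the network converge in probability, uniformly on $[0,t_{\max}]$, to those of the limit model.
\end{proposition}

The proof is in Appendix~\ref{app}. At $A=0$ the NTK of the limit model is $k/2$ for every $\rho$. The aspect ratio enters only through the output scale $\rho^{-1/2}$, which determines how far $A$ must move.

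We will use one elementary estimate repeatedly. Suppose the symmetric part of $A(s)$ has spectrum in $[-\omega(s),\alpha+\omega(s)]$, where $\|\omega\|\le R$ and $1+\alpha\le R^2$. Then
\be
\label{eq:prop}
e^{-R\sqrt{s-s'}}|\xi|\le|U(s,s')\xi|\le e^{\alpha(s-s')+R\sqrt{s-s'}}|\xi|\qquad(s\ge s').
\ee
Norms thus change by at most a factor $e^2$ over a depth $R^{-2}$. Applying this at the two ends of $[0,1]$ gives
\be
\label{eq:ends}
M\ge1/(eR),\qquad |U(1)\xi|\le e^2R\,\|U(\cdot)\xi\|,\qquad |f|\le CR .
\ee

\section{Feature learning and generalization}
\label{sec:learning}

We now analyze the limit model for large $d$. We may assume $\eta\le1/4$. Constants $c,C>0$ depend only on $\rho,\eta,\delta,y_{\max}$, and \emph{negligible} means $O(d^{-c})$. For functions of $x$, bounds on the $L^p$ norm $\|\cdot\|_p$ hold under both $\E_P$ and $\E_x$.

\subsection{Statistics of the sample}

Let $S(\tau)=\tau/\sqrt{1+\tau^2}$. For $H\in\RR$, $b\in\RR^d$, and a standard Gaussian vector $Z$, put
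\be
\cE_1(H,b)=\E\big(HS(b\cdot Z)-\sign(v\cdot Z)\big)^2 .
\ee

\begin{lemma}
\label{lem:sample}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] Under both averages, $\E\,xx^T\preceq2I$, $\E\,\Psi\Psi^T\preceq2d^{-1-\eta}I$, and $\E\,\Phi\Phi^T\preceq(C/d)I$.
\item[(ii)] The vector $g=\E_P[y\Phi]$ has norm $(1+o(1))\sqrt{2k_1/(\pi d)}$.
\item[(iii)] The training and test errors of $x\mapsto HS(b\cdot x)$, and their gradients in $(H,b)$, agree with those of $\cE_1$ up to $C(1+H^2)d^{-c}$, uniformly in $(H,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) is subgaussian covariance estimation~\cite{Ver}. For the second, bound the off-diagonal part of the Gram matrix in Frobenius norm:
\[
\|\E_P\Psi\Psi^T\|_\op\le\frac1P+\Big(P^{-2}\sum_{i\ne j}(x_i\cdot x_j/d)^6\Big)^{1/2}.
\]
The last term has mean $O(d^{-3/2})$, which also bounds the population operator. The third bound follows from the first two.

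For (ii), $\E_P[yx]$ differs from its mean $(\sqrt{2/\pi}+o(1))v$ by $O(\sqrt{d/P})$ in expectation, and $|\E_P[y\Psi]|=O(d^{-(1+\eta)/2})$ by (i).

For (iii), $S(b\cdot x)$ and its square are, up to constants, signed mixtures of halfspace indicators of total mass at most $2$. Halfspaces have VC dimension $d+1$, so the empirical averages converge uniformly at rate $\sqrt{d/P}$ in expectation~\cite{Ver}. Any two-dimensional projection of $x$ is within $O(1/d)$ of a Gaussian in total variation~\cite{DF}. This compares the values. All the Hessians are $O(1+H^2)$ by (i), so difference quotients compare the gradients.
\end{proof}

We work on this event. By (i), every Hilbert--Schmidt operator $B$ satisfies
\be
\label{eq:HS}
\big\|\,|B\Phi|\,\big\|_2\le C\|B\|_F/\sqrt d .
\ee
Part (i) also shows that training with the frozen kernel $k/2$ gives $\|f_t\|_2\le Ct/d$. The kernel limit thus needs time of order $d$ to make any progress.

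\subsection{Finite-time blow-up in the linear phase}

Put $\hat g=g/|g|$ and $T=\sqrt{\rho/2}\,|g|\,t$. While $f$ is small and $M\approx1$, the flow is close to
\be
\label{eq:ideal}
\partial_TA^0=\nabla J(A^0),\qquad J(A)=\langle w,U(1)\hat g\rangle,\qquad A^0|_{T=0}=0 .
\ee
This is an infinitely deep linear network acting on the plane of $w$ and $\hat g$. We solve it with the continuum form of the balancedness law~\cite{ACH}.

The gradient $\Gamma(s)=U(1,s)^Tw\,(U(s)\hat g)^T$ obeys $\partial_s\Gamma=[\Gamma,A^T]$. Substituting this shows that $\partial_s(A+A^T)+[A^T,A]$ is constant in $T$, hence zero. Split $A^0=\Sigma+\Omega$ into symmetric and antisymmetric parts, and define rotations by $\partial_sQ=\Omega Q$, $Q(0)=I$. The conservation law reads $\partial_s\Sigma=[\Omega,\Sigma]$, so
\be
\Sigma(s)=Q(s)\Sigma(0)Q(s)^T,\qquad U^0(s)=Q(s)e^{s\Sigma(0)} .
\ee
Let $\Sigma(0)$ have eigenvalues $\alpha,-\beta$ and unit eigenvectors $\mathbf e_\pm$, and put $w'=Q(1)^Tw$. We have $\Gamma(0)=e^{\Sigma(0)}w'\hat g^T$ and $\Gamma(1)=w(U(1)\hat g)^T$. Hence the quadratic form of $\Sigma(0)$ vanishes on both $\hat g^\perp$ and $w'^\perp$. This forces
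\[
\langle\hat g,\mathbf e_+\rangle^2=\langle w',\mathbf e_+\rangle^2=\frac\alpha{\alpha+\beta}.
\]
The eigenvalues move at the rates $\langle\mathbf e_\pm,\Gamma(0)\mathbf e_\pm\rangle$. Their signs are fixed by continuity from small $T$, where $\alpha\sim\beta\sim T/2$ and $\mathbf e_\pm\to(w\pm\hat g)/\sqrt2$. Therefore
\be
\frac{d\alpha}{dT}=\frac{\alpha e^\alpha}{\alpha+\beta},\qquad \frac{d\beta}{dT}=\frac{\beta e^{-\beta}}{\alpha+\beta},\qquad J(A^0)=\frac{\alpha e^\alpha-\beta e^{-\beta}}{\alpha+\beta}.
\ee
These equations integrate to $\Ei(\beta)=\Ei(-\alpha)$ and $T=e^\beta-e^{-\alpha}$, where $\Ei$ is the exponential integral. It follows that $\beta\le\min(\alpha,\log\mu)$, and that $\alpha\to\infty$ as $T\uparrow\mu$.

Set $\kappa=(\log d)^{-4}$, and let $t_1$ be the time at which $\alpha$ reaches $\alpha_1=\log(\kappa\sqrt d)$. By Lemma~\ref{lem:sample}(ii), $t_1=(1+o(1))t_*$.

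\begin{lemma}
\label{lem:linear}
For $t\le t_1$ we have $\|A-A^0\|\le1/\alpha_1$ and $\|f\|_2\le C\kappa$. At $t_1$ we have $\hE\le1-c\kappa$.
\end{lemma}

\begin{proof}
Let $\Delta=\|A-A^0\|$, and argue up to the first time that $\Delta=1/\alpha_1$. Any product of norms of propagators over consecutive intervals is at most $e^{\alpha+\Delta}$. Thus $\|U(s)-I\|_F$ and $\|\partial_XU(s)\|_F$ are $O(e^\alpha)$ for each direction $X$ with $\|X\|=1$. By Eq.~(\ref{eq:HS}), the four functions $N$, $M-1$, $\partial_XN$, and $\partial_XM$ are $O(e^\alpha/\sqrt d)$ in $L^2$. Also $M\ge e^{-\beta-\Delta}\ge c$, and $|f|\le C\sqrt{\alpha_1}$ by Eq.~(\ref{eq:ends}). Cauchy--Schwarz gives
\[
\sqrt{2\rho}\;\E_P[(y-f)\partial_Xf]=\E_P[y\,\partial_XN]+O(\sqrt{\alpha_1}\,e^{2\alpha}/d).
\]
Since $\E_P[yN]=|g|J$, this says $\partial_TA=\nabla J(A)+O(\sqrt{\alpha_1}\,e^{2\alpha}/\sqrt d)$.

The second derivative of $J$ along $X$ is twice an integral over $s>s'$ of two factors of $X$ and three consecutive propagators. It is therefore at most $e^{\alpha+\Delta}\|X\|^2$ in absolute value between $A^0$ and $A$, and
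\[
d\Delta/dT\le e^{\alpha+\Delta}\Delta+C\sqrt{\alpha_1}\,e^{2\alpha}/\sqrt d .
\]
Now $e^\alpha dT=(1+\beta/\alpha)\,d\alpha$ with $\beta/\alpha\le\min(1,1/\alpha)$. The integrating factor from $\alpha'$ to $\alpha$ is thus at most $C\alpha_1e^{\alpha-\alpha'}$. We obtain $\Delta\le C\alpha_1^{5/2}e^\alpha/\sqrt d\le C(\log d)^{-3/2}$, which is less than $1/\alpha_1$. So the bounds hold up to $t_1$.

At $t_1$ we have $J(A)=(1+o(1))e^{\alpha_1}$. Hence $\E_P[yf]=|g|J/\sqrt{2\rho}+O(\kappa^2)\ge c\kappa$, while $\E_Pf^2=O(\kappa^2)$.
\end{proof}

\subsection{Emergence of a single neuron}

From now on $\alpha$ denotes $\alpha_1$, and $Q(s)$ is frozen at its value at $t_1$. The change of frame $A\mapsto Q^TAQ-Q^T\partial_sQ$, $w\mapsto w'$ is an affine isometry that leaves $f$ unchanged. We apply it and keep the old names. Then $A=\alpha\,\mathbf e_+\mathbf e_+^T+B$ with $\|B(t_1)\|\le1$. Define
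\be
R(t)=1+\sqrt\alpha+\int_{t_1}^t\|\partial_tA\|\,dt ,
\ee
so that $\|B\|\le R$ and Eqs.~(\ref{eq:prop})--(\ref{eq:ends}) apply. We work in the \emph{window} of times $t\ge t_1$ with $R\le\alpha^{3/4}$ and $\hE\ge\delta/2$. There $e^R=d^{o(1)}$ and $\hE\le1-c\kappa$.

The function $\cE_1$ depends on $b$ only through the gain $\gamma=|b|$ and the angle $\varphi$ between $b$ and $v$.

\begin{lemma}
\label{lem:neuron}
At each time in the window there are $b\in\RR^d$ and $c\kappa\le H\le CR$ such that $\|f-HS(b\cdot x)\|_2$ is negligible. In particular $\cE$ and $\hE$ both equal $\cE_1(H,b)$ up to a negligible error. Moreover, with $\fg=\|\nabla\hE\|+d^{-c}$ and $\lambda=\log(2+R/H)$,
\be
\label{eq:three}
|\gamma\partial_\gamma\cE_1|\le C\fg,\qquad |\partial_\varphi\cE_1|\le CR\fg,\qquad |H\partial_H\cE_1|\le CR\fg/\lambda .
\ee
\end{lemma}

The factor $1/\lambda$ is what will carry the flow past the saddle.

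\begin{proof}
\emph{One direction dominates.} Since $\hE\le1-c\kappa$, we have $\E_Pf^2\ge c\kappa^2$. Eqs.~(\ref{eq:ends}) and (\ref{eq:HS}) then give $\|U(1)\|_\op\ge d^{1/2-o(1)}$, and Eq.~(\ref{eq:prop}) gives $\|U(\frac12)\|_\op\ge d^{1/4-o(1)}$. The two largest eigenvalues of the symmetric part of $A(s)$ sum to at most $\alpha+2\|B(s)\|_\op$. So the two largest singular values of $U(\frac12)$ have product at most $e^{\alpha/2+2R}=d^{1/4+o(1)}$.

Let $\theta$ be the top right singular vector of $U(\frac12)$, and put $\Pi=I-\theta\theta^T$ and $u(s)=U(s)\theta$. Then $\|U(\frac12)\Pi\|_\op\le d^{o(1)}$, and hence
\be
\label{eq:transverse}
\|U(s)\Pi\|_\op\le d^{(s-1/2)/2+o(1)}\qquad(s\ge\tfrac12).
\ee
It follows that $|u(1)|$ and $\|u\|$ are $d^{1/2\pm o(1)}$, while $|u(s)|\le d^{s/2+o(1)}$. Integrating $\partial_s(U\Pi)=AU\Pi$ gives
\be
\label{eq:rankone}
U(s)=I+u(s)\theta^T+O_F(d^{1/4+o(1)}),
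\ee
where $O_F$ is a bound in Frobenius norm, uniform in $s$.

\emph{The function.} Let $\tau=\langle\theta,\Phi\rangle$, $N_0=\langle w,u(1)\rangle\tau$, and $M_0=(1+\|u\|^2\tau^2)^{1/2}$. By Eqs.~(\ref{eq:HS}) and (\ref{eq:rankone}), $N-N_0$ and $M-\|\Phi+u\tau\|$ are negligible in $L^2$. So is
\[
\big|\,\|\Phi+u\tau\|-M_0\big|\le2\,\big|\big\langle\textstyle\int_0^1u,\Phi\big\rangle\big|/\|u\| .
\]
Let $\theta_\parallel$ be the projection of $\theta$ on $\RR^d$, and define
\be
H=\frac{\langle w,u(1)\rangle}{\sqrt{2\rho}\,\|u\|},\qquad b=\sqrt{k_1/d}\,\|u\|\,\theta_\parallel ,
\ee
with the sign of $\theta$ chosen so that $H\ge0$. Then $N_0/M_0=\sqrt{2\rho}\,HS(\|u\|\tau)$. The difference $\|u\|\tau-b\cdot x=\|u\|\langle\theta,\Psi\rangle$ is negligible in $L^2$ by Lemma~\ref{lem:sample}(i). Since $1/M$, $|N/M|$, and $|N_0/M_0|$ are at most $CR$ pointwise, the first claim follows. Eq.~(\ref{eq:ends}) gives $H\le CR$, and $1-2H\le\cE_1\le1-c\kappa$ gives $H\ge c\kappa$.

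\emph{Its derivatives.} Suppose a direction $X$ satisfies
\be
\label{eq:admissible}
\partial_XU(s)=\tilde u(s)\theta^T+u(s)\zeta^T+O_F(d^{1/4+o(1)}),\qquad \sup_s|\tilde u|\le d^{1/2+o(1)},\quad|\zeta|\le1 .
\ee
Let a tilde denote the first-order change under $(u,\theta)\to(u+\epsilon\tilde u,\theta+\epsilon\zeta)$. By Eq.~(\ref{eq:HS}), $\tilde N_0$ and $\tilde M_0$ are $d^{o(1)}$ in $L^2$, and $\partial_XN-\tilde N_0$ is negligible in $L^2$. Expanding $M\partial_XM=\int_0^1\langle U\Phi,\partial_XU\Phi\rangle$ shows that $M\partial_XM-M_0\tilde M_0$ is negligible in $L^1$. We insert these estimates in
\[
\sqrt{2\rho}\;\partial_Xf=\frac{\partial_XN}{M}-\frac NM\,\frac{M\partial_XM}{M^2},
\]
using $M_0/M^2-1/M_0=(M_0-M)(M^{-2}+M^{-1}M_0^{-1})$ and Cauchy--Schwarz. The result is that $\partial_Xf$ equals the first-order change of $HS(\|u\|\tau)$, up to a negligible error in $L^1$. As $S$ and $S'$ are bounded and Lipschitz, we may again drop $\Psi$. Since $|f-y|\le CR$, Lemma~\ref{lem:sample}(iii) gives
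\be
\label{eq:chain}
\partial_X\hE=\tilde H\,\partial_H\cE_1+\tilde b\cdot\nabla_b\cE_1+O(d^{-c}).
\ee
By Duhamel's formula and Eq.~(\ref{eq:transverse}), every $X$ supported in $[\frac12,1]$ with $\|X\|\le d^{o(1)}$ satisfies Eq.~(\ref{eq:admissible}), with $\zeta=0$ and $\tilde u=\partial_XU\theta$.

\emph{Four test directions.} A \emph{ramp} $\chi$ on an interval is $0$ to its left, $1$ to its right, and linear on it. Put $\hat u=u/|u|$. The direction $X=\chi'\hat u\hat u^T$ gives $\tilde u=\chi u$.

(1) Take this $X$ with a ramp on $[\frac12,\frac34]$. Then $\|X\|=2$ and $\tilde u=u+O(d^{3/8+o(1)})$. So $\tilde H$ and $\tilde b-b$ are negligible, which proves the first bound in Eq.~(\ref{eq:three}).

(2) Take $X=\chi'\,u\zeta^TU^{-1}$ with a ramp on $[0,R^{-2}]$, where $\zeta\in\RR^d$ is orthogonal to $\theta_\parallel$ and has the same length. Then $\|X\|\le CR$ and $\partial_XU=\chi u\zeta^T=u\zeta^T+O_F(1)$. This fixes $H$ and rotates $b$ at unit speed in any chosen direction, which proves the second bound.

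(3) Let $Y=|u(1)|/\|u\|$, so that $c\kappa\le Y\le e^2R$. Put $j=c\log(2+R/Y)$, with $c$ so small that $je^j\le R/(\sqrt2\,Y)$. Note that $j=O(\log\alpha)$. Take $X=\chi'\hat u\hat u^T$ with a ramp on $[1-j^2/R^2,1]$, so that $\|X\|=R/j$. On this interval $|u|\le e^j|u(1)|$ by Eq.~(\ref{eq:prop}). The relative change of $\|u\|$, and so of $b$, therefore lies between $0$ and $(je^jY/R)^2\le\frac12$. That of $\langle w,u(1)\rangle$ is $1$. Thus $\tilde H\ge H/2$, and with (1) we get $|H\partial_H\cE_1|\le CR\fg/j$.

(4) Let $\tilde u=\chi|u(1)|w$ with a ramp on $[1-R^{-2},1]$. This is produced by $X=(\partial_s\tilde u-A\tilde u)u^T/|u|^2$, and $\|X\|\le e^2(R+\alpha/R+R)\le CR$. The relative change of $\|u\|$ is at most $e^2$ in size. That of $\langle w,u(1)\rangle$ is $Y'=Y/(\sqrt{2\rho}H)\ge1$. If $Y'\ge2e^2$, we get $|H\partial_H\cE_1|\le CR\fg/Y'$.

Since $\lambda\le C(j+Y')$ and $j\ge c$, directions (3) and (4) together prove the third bound.
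\end{proof}

\subsection{Passing the best linear predictor}

Let $m_i=\E|S(\gamma Z_1)|^i$ and $\nu=\sqrt{m_2}\asymp\min(\gamma,1)$. In terms of the norm $a=H\nu$ and the correlation $r(\gamma,\varphi)=\E[\sign(v\cdot Z)S(b\cdot Z)]/\nu$,
\be
\cE_1=1-2ar+a^2=1-r^2+(a-r)^2 .
\ee
In the window $\cE_1<1$, so $\varphi<\pi/2$. We need three properties of $r$.

\begin{enumerate}
\item[(R1)] $-\partial_\varphi r\ge c\sin\varphi$, and hence $r\ge c\cos\varphi$. Indeed, Gaussian integration by parts gives
\[
\nu\,\frac{\partial r}{\partial\cos\varphi}=\sqrt{\tfrac2\pi}\,\gamma\,\E S'(\gamma Z_1\sin\varphi)\ge\sqrt{\tfrac2\pi}\,\gamma\,\E S'(\gamma Z_1)=\sqrt{\tfrac2\pi}\,\E[Z_1S(\gamma Z_1)]\ge c\nu .
\]
\item[(R2)] Dividing numerator and denominator by $\gamma$ shows that $r$ is smooth in $(\gamma^2,\varphi)$ down to $\gamma=0$, where $r=\sqrt{2/\pi}\cos\varphi$. As $r$ vanishes at $\varphi=\pi/2$, we get $|\gamma\partial_\gamma r|\le C\gamma^2r$ for $\gamma\le1$.
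\item[(R3)] Since $\tau S'=S-S^3$, we have $\gamma\partial_\gamma\log r(\gamma,0)=m_4/m_2-m_3/m_1$. This is positive by strict log-convexity of moments, and it is $\gamma^2+O(\gamma^4)$ for small $\gamma$. Finally, $r\to1$ as $\gamma\to\infty$ and $\varphi\to0$.
\end{enumerate}

The derivatives in Eq.~(\ref{eq:three}) are $H\partial_H\cE_1=2a(a-r)$, $\partial_\varphi\cE_1=-2a\partial_\varphi r$, and
\be
\label{eq:gain}
\gamma\partial_\gamma\cE_1=2a(a-r)(1-m_4/m_2)-2a\gamma\partial_\gamma r .
\ee
Using (R1) and $\lambda\le CR$, we obtain
\be
\label{eq:master}
R\fg\ge ca\big(\varphi+\lambda|a-r|+\lambda|\gamma\partial_\gamma r|\big).
\ee
Let $D=1-\hE$ be the progress over the zero predictor. Let $G=1-2/\pi-\hE$ be the progress over the best linear one.

\begin{lemma}
\label{lem:gradient}
In the window, $\|\nabla\hE\|\ge(\log d)^{-C}$ and
\be
\label{eq:Loj}
\frac1{R\|\nabla\hE\|}\le C\left[\frac1{\sqrt D}+\frac1{D\log\alpha}+\frac1{\sqrt{|G|}}+\frac{R^2\,\mathbf 1_{G>0}}{(1+R^2G)\log(2+R^2G)}\right].
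\ee
\end{lemma}

\begin{proof}
We bound $R\fg$ from below, with $D$ and $G$ computed from $\cE_1$. Each bound is at least $(\log d)^{-C}$ and changes negligibly with $\cE_1$. We may then replace $\fg$ by $\|\nabla\hE\|$ and $\cE_1$ by $\hE$. Let $\delta_0,\delta_1$ be small constants.

\emph{Near the zero predictor: $D=a(2r-a)\le\delta_0$.} Suppose first that $a\ge r/2$, so that $D\le3a^2$. If $\varphi\ge\pi/4$, Eq.~(\ref{eq:master}) gives $R\fg\ge c\sqrt D$. Otherwise $r\ge c$ and $(a-r)^2=r^2-D\ge c$, so $R\fg\ge c$.

Suppose next that $a<r/2$, so that $a(r-a)\ge ar/2\ge D/4$. If $H\le\alpha^{1/4}$, then $\lambda\ge\frac14\log\alpha$ and Eq.~(\ref{eq:master}) gives $R\fg\ge cD\log\alpha$. Otherwise $\nu\le\alpha^{-1/4}$, so $\gamma=o(1)$. Then Eq.~(\ref{eq:gain}) and (R2) give $\fg\ge cD$, which is stronger.

\emph{Near the saddle: $\gamma,\varphi,|a-r|\le\delta_1$.} Here $a\asymp1$ and $H\asymp1/\gamma$. By (R2) and (R3), $\gamma\partial_\gamma r\asymp\gamma^2$. Consequently
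\[
-\varphi^2-(a-r)^2\le G\le C\gamma^2 .
\]
The bound $H\le CR$ gives $\gamma\ge c/R$, so the network cannot be exactly linear. Eq.~(\ref{eq:master}) now yields $R\fg\ge c(\sqrt{-G}+R^{-2})$ if $G\le0$, and $R\fg\ge c(G+R^{-2})\log(2+R^2G)$ if $G>0$.

\emph{Elsewhere.} We claim $R\fg\ge c$. Here $a\ge\delta_0/2$. If the claim failed, there would be a sequence of such points along which $\varphi$, $a-r$, and $\gamma\partial_\gamma r$ tend to zero and $\gamma$ converges in $[0,\infty]$. A finite positive limit contradicts (R3). The limit $0$ puts us near the saddle. The limit $\infty$ forces $\cE_1\to0$, which is outside the window.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Along the flow, $d\log R=dD/(R\|\nabla\hE\|)$. We integrate Eq.~(\ref{eq:Loj}) over the window. The first and third terms contribute $O(1)$. So does the second, since $D\ge c\kappa$ and $\log(1/\kappa)=O(\log\alpha)$. In the last term put $\xi=R^2G\le\alpha^{3/2}$. As $R$ is nondecreasing, $R^2dG\le d\xi$, and this term contributes at most
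\[
C\int_0^{\alpha^{3/2}}\frac{d\xi}{(1+\xi)\log(2+\xi)}=O(\log\log\alpha).
\]
Hence $R\le\sqrt\alpha\,(\log\alpha)^C$, which is less than $\alpha^{3/4}$ for large $d$. The window can therefore end only when $\hE$ reaches $\delta/2$. Since $d\hE/dt=-\frac\rho2\|\nabla\hE\|^2$, this happens within time $(\log d)^C$ of $t_1$.

The limit model thus has $\hE=1+o(1)$ up to $t_1=(1+o(1))t_*$, and it reaches $\hE=\delta/2$ at time $(1+o(1))t_*$. Until then $|\cE-\hE|=o(1)$, by Lemmas~\ref{lem:linear} and \ref{lem:neuron}. Proposition~\ref{prop:limit} with $t_{\max}=2t_*$ transfers these statements to the network for each sample satisfying Lemma~\ref{lem:sample}. Dominated convergence over samples completes the proof.
\end{proof}

\section{Generalization at vanishing aspect ratio}
\label{sec:lower}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) we use the dimension argument of Refs.~\cite{KMS,ABM}. Let $y_v=\sign(v\cdot x)$. Let $\mathcal Y_j$ be the spherical harmonics of degree $j$, and let $c_{j,d}$ be the squared norm of the component of $y_v$ in $\mathcal Y_j$. The operator $\E_v[y_v\otimes y_v]$ commutes with rotations, so it equals $c_{j,d}/\dim\mathcal Y_j$ on $\mathcal Y_j$. These dimensions are nondecreasing in $j$. The orthogonal projection $\Pi_V$ on a fixed space $V$ therefore satisfies
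\[
\E_v\,\E_x(\Pi_Vy_v)^2\le\sum_{j<q}c_{j,d}+\frac{\dim V}{\dim\mathcal Y_q}.
\]
As $d\to\infty$, $\dim\mathcal Y_q\sim d^q/q!$, and $c_{j,d}$ tends to the squared Hermite coefficient $c_j$ of the sign function. This proves (a).

For (b), let $\Theta_0$ be the network's NTK at initialization. Appendix~\ref{app:lazy} shows that, uniformly for $t\le t(d)$, the $L^2$ distance from $f_t$ to the span of $f_0$ and the $\Theta_0(\cdot,x_i)$ tends to zero in probability. This span is independent of $v$ and has dimension at most $P+1$, so (a) applies.
\end{proof}

\subsection{Relation to previous work}

Orthogonal weights were introduced as a route to depth-independent learning in Ref.~\cite{SMG}, and their Jacobians were analyzed in Ref.~\cite{PSG}. Their benefit for optimization was proved for linear networks in Ref.~\cite{HXP}. At infinite width and fixed depth they give the Gaussian kernels~\cite{HDX,Mar}. The finite-width results of Refs.~\cite{DKR,GG} concern correlators at initialization.

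At $L\propto n$, Refs.~\cite{HN,LNR} describe Gaussian networks at or near initialization. The closest results on generalization are Bayesian. Hanin and Zlokapa~\cite{HZ} treat shaped activations with $P<d$, perturbatively and at a physics level of rigor, and find that depth improves generalization for a linear model. Their feature map is the analogue of Eq.~(\ref{eq:ODE}) at $A=0$. Averaging over depth leads to deterministic training limits for residual networks~\cite{Chi,CCM}, and Proposition~\ref{prop:limit} follows the same strategy of consistency and stability. That a small output scale induces feature learning is the lesson of Refs.~\cite{COB,YH}. Here the scale is supplied by the critical decay of the preactivations.

Separations from kernels in squared error are well known for single neurons and shallow networks~\cite{YS,BES,ABM}, and they have been extended to deeper networks trained layer by layer~\cite{NDL,RWL}. We know of no earlier proof that the aspect ratio alone produces such a separation under joint training of all layers.

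\section{Conclusion and outlook}
\label{sec:conclusion}

With the activation, initialization, and learning rates held fixed, an orthogonal tanh network is a kernel method when $L\le n/(\log n)^4$. When $L/n\to\rho>0$, it learns halfspaces from almost linearly many samples. The feature learning associated with depth thus survives saturation of the correlators, and it improves both generalization and training time over the kernel limit.

The result has limits. We give no explicit width at which the asymptotics set in, and we treat gradient flow without trained biases. The separation is in squared error. Indeed, the sign of $f$ in Eq.~(\ref{eq:model}) is a linear classifier on the features $\Phi$, and a kernel predictor followed by a threshold would also solve this task. The content of Theorem~\ref{thm:main} is that the network builds the threshold by itself. Trained biases would remove this restriction on the decision boundary, and it would be interesting to know which targets they bring within reach. Finally, we make no claim about Gaussian weights at the same aspect ratio, where order-one randomness survives the limit.

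\appendix

\section{Finite-width estimates}
\label{app}

Here $d$, the training set, and $t_{\max}$ are fixed, and constants may depend on them. We assume $L\le Cn$ and $\cL(0)\le C$. The latter holds with probability arbitrarily close to one because $\E f_0(x)^2\le1$. It holds surely when $L/n\to\rho$, by Eq.~(\ref{eq:apriori}) at $t=0$. Let $\mathcal X$ consist of the training inputs and one test input. Estimates are uniform over $\mathcal X$, and we suppress the input label.

\subsection{The rotating frame}

Let $O_1$ be the Haar matrix defining $W^{(1)}(0)$, and let $O_{\ell+1}=W^{(\ell+1)}(0)O_\ell$. Write
\[
W^{(\ell+1)}=O_{\ell+1}(I+B_\ell)O_\ell^T\quad(\ell<L),\qquad W^{(L+1)}=w^T(I+B_L)O_L^T,
\]
with $B_\ell(0)=0$. The $O_\ell$ are independent Haar matrices, and $w$ is an independent uniform unit vector. Put $h^\ell=O_\ell^Tz^{(\ell)}$ and $\sigma_\ell(h)=O_\ell^T\tanh(O_\ell h)$, and let $J_\ell$ be the Jacobian of $\sigma_\ell$ at $h^\ell$. Then $f=\langle w,h^{L+1}\rangle$, and
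\begin{gather}
h^{\ell+1}=(I+B_\ell)\sigma_\ell(h^\ell),\qquad p^\ell=J_\ell(I+B_\ell)^Tp^{\ell+1},\qquad p^{L+1}=w,\\
\dot B_\ell=-\tfrac1n\E_P\big[(f-y)\,p^{\ell+1}\sigma_\ell(h^\ell)^T\big],\qquad \dot h^1(x')=-\E_P\big[(f-y)\,p^1\,x\cdot x'/d\big].
\label{eq:updates}
\end{gather}
The energy identity gives $n\sum_\ell\|B_\ell\|_F^2\le C$, so $\sum_\ell\|B_\ell\|_\op\le C$. We have $z^2/(1+z^2)\le\tanh^2z\le z^2/(1+\frac23z^2)$. Jensen's inequality and Cauchy--Schwarz then give
\be
\label{eq:norm}
\frac n{|h|^2}+\frac23\le\frac n{|\sigma_\ell(h)|^2}\le\frac n{|h|^2}+\frac{n|O_\ell h|_4^4}{|h|^4}.
\ee
Consequently, for all inputs and all $t\le t_{\max}$,
\be
\label{eq:apriori}
|\sigma_\ell(h^\ell)|^2\le Cn/\ell,\qquad |p^\ell|\le C,\qquad \sqrt{n\ell}\,\|\dot B_\ell\|_\op+|\dot h^1|\le C .
\ee

\subsection{Stability}

Fix a time. Consider comparison weights $\bar B_\ell$ with $\|\bar B_\ell\|_\op\le C/n$, where $\bar B_\ell$ depends only on $w,O_1,\dots,O_{\ell-1}$. Let $\hat h^\ell$ and $\hat J_\ell$ belong to the tanh network with these weights and $\hat h^1=h^1(0)$. Define
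\[
\Delta=\max\Big(|h^1-\hat h^1|,\ \max_\ell\sqrt{n\ell}\,\|B_\ell-\bar B_\ell\|_\op\Big).
\]

\begin{lemma}
\label{lem:stable}
There is an event of probability $1-O(1/n)$, depending only on the initialization and the $\bar B_\ell$, on which $|\hat h^\ell|^2\asymp n/\ell$, $|O_\ell\hat h^\ell|_\infty^2\le C\log n/\ell$, and $\max_\ell|h^\ell-\hat h^\ell|\le C\Delta$. On this event, suppose $\tilde p^{L+1}=w$ and $\tilde p^\ell=\hat J_\ell(I+\bar B_\ell)^T\tilde p^{\ell+1}+\varepsilon_\ell$ for $\ell\ge\ell_0$. Then
\be
\label{eq:back}
\max_{\ell\ge\ell_0}|p^\ell-\tilde p^\ell|\le C\Delta\Big(\Lambda+\sqrt{L/n}\,\max_\ell|\tilde p^\ell|\Big)+C\sum_\ell|\varepsilon_\ell|,
\ee
where $\Lambda^2=\sum_{\ell\ge\ell_0}\sqrt{L/\ell}\;|O_\ell(I+\bar B_\ell)^T\tilde p^{\ell+1}|_\infty^2$.
\end{lemma}

\begin{proof}
We use Kashin's theorem~\cite{Kas,Sza}: for an absolute $c_0>0$, a Haar matrix $O$ satisfies $|\xi|_1+|O\xi|_1\ge c_0\sqrt n\,|\xi|$ for all $\xi$, with probability $1-O(e^{-cn})$. We require this for every $O_{\ell+1}O_\ell^T$.

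The vector $\sqrt n\,O_\ell\hat h^\ell/|\hat h^\ell|$ is uniform on the sphere of radius $\sqrt n$. Except with probability $O(n^{-2})$, its fourth powers sum to at most $4n$, its entries are $O(\sqrt{\log n})$, and at most $c_0^2n/16$ of them are smaller than a constant $c$ in size. We require this for every $\ell$. Eq.~(\ref{eq:norm}) then gives $|\hat h^\ell|^2\asymp n/\ell$. Thus the entries of $O_\ell\hat h^\ell$ are at least $c/\sqrt\ell$ in size outside a set $I_\ell$ of at most $c_0^2n/16$ indices.

For real $a,b$ let $\mathfrak d=(a-b)^2-(\tanh a-\tanh b)^2$. The average of $\tanh^2$ between $a$ and $b$ is at least $c\min(1,a^2+b^2)$. Hence
\begin{gather*}
\mathfrak d\ge c(a-b)^2\min(1,a^2+b^2),\qquad(\tanh'a-\tanh'b)^2\le C\mathfrak d,\\
(a-b-\tanh a+\tanh b)^2\le\mathfrak d .
\end{gather*}
Let $D_\ell$ be the sum of $\mathfrak d$ over the pairs of entries of $O_\ell h^\ell$ and $O_\ell\hat h^\ell$. Put $\xi_\ell=h^\ell-\hat h^\ell$ and $e_\ell=|\xi_\ell|$. By Eq.~(\ref{eq:apriori}),
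\be
\label{eq:step}
e_{\ell+1}\le\Big(1+\frac Cn\Big)\sqrt{e_\ell^2-D_\ell}+\frac{C\Delta}\ell,\qquad |\xi_{\ell+1}-\xi_\ell|\le\sqrt{D_\ell}+\frac{Ce_\ell}n+\frac{C\Delta}\ell .
\ee
The sets $I_\ell$ and $I_{\ell+1}$ carry at most $c_0\sqrt n\,e_\ell/2$ of $|O_\ell\xi_\ell|_1+|O_{\ell+1}\xi_\ell|_1$. Kashin's inequality therefore gives
\[
\tfrac12c_0e_\ell\le|(O_\ell\xi_\ell)_{I_\ell^c}|+|(O_{\ell+1}\xi_\ell)_{I_{\ell+1}^c}|\le C\sqrt{\ell(D_\ell+D_{\ell+1})}+|\xi_{\ell+1}-\xi_\ell| .
\]
So either $e_\ell\le C\Delta/\ell$, or $D_\ell+D_{\ell+1}\ge ce_\ell^2/\ell$. In both cases Eq.~(\ref{eq:step}) yields
\[
e_{\ell+2}\le(1+C/n)(1-c/\ell)\,e_\ell+C\Delta/\ell ,
\]
and $e_\ell\le C\Delta$ follows by induction.

Squaring Eq.~(\ref{eq:step}) now gives $D_\ell\le e_\ell^2-e_{\ell+1}^2+C\Delta^2/\ell$. The sum of $D_\ell$ over each dyadic block of layers is thus $O(\Delta^2)$, and $\sum_\ell\sqrt{\ell/L}\,D_\ell\le C\Delta^2$. Finally,
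\[
p^\ell-\tilde p^\ell=J_\ell(I+B_\ell)^T(p^{\ell+1}-\tilde p^{\ell+1})+J_\ell(B_\ell-\bar B_\ell)^T\tilde p^{\ell+1}+(J_\ell-\hat J_\ell)(I+\bar B_\ell)^T\tilde p^{\ell+1}-\varepsilon_\ell .
\]
We have $\|J_\ell\|_\op\le1$ and $|(J_\ell-\hat J_\ell)\xi|\le C\sqrt{D_\ell}\,|O_\ell\xi|_\infty$. Summing and applying Cauchy--Schwarz gives Eq.~(\ref{eq:back}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\ell_0=\lceil n\exp(-(\log n)^{7/8})\rceil$, $L'=L+1-\ell_0$, and $s_\ell=(\ell-\ell_0)/L'$.

\emph{The first layers.} At $t=0$ let $\phi^\ell=h^\ell/|h^\ell|$. The conditional law of $\phi^{\ell+1}$ given the earlier layers is invariant under rotations fixing $\phi^\ell$. Its mean is therefore $(1-\epsilon_\ell)\phi^\ell$, where
\[
0\le\epsilon_\ell\le2\,\E|\sigma_\ell(h^\ell)-h^\ell|^2/|h^\ell|^2\le C|h^\ell|^4/n^2\le C/\ell^2 .
\]
Thus $\E|\phi^{\ell_0}-\phi^\ell|^2\le C/\ell$. For fixed $\ell$, the overlaps of the $\phi^\ell$ converge to the infinite-width correlations~\cite{HDX,Mar}. Letting $\ell\to\infty$, the Gram matrix of $w$ and the $\phi^{\ell_0}(x)$ converges in probability to that of $w$ and the $\Phi(x)$. We also have $|h^{\ell_0}|^2\asymp n/\ell_0$ outside an event of probability $O(1/n)$, which we discard.

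\emph{The reference flow.} Run Eq.~(\ref{eq:ODE}) with $\rho$ replaced by $L'/n$ and initial condition $h^{\ell_0}(0)$. Train it by the gradient flow of Sec.~\ref{sec:model}, and call the results $\bar A,\bar h,\bar f$. Here $m_0\asymp\ell_0/n\to0$. The output is invariant under isometries and is smooth in $A$, the features, $w$, $\rho$, and $m_0\ge0$. By continuous dependence for ODEs, $\bar f_t$ converges to the limit model uniformly in $t$.

The energy bound and the closed form of $\bar f$ show that $\bar A$ and $\partial_t\bar A$ are bounded uniformly in $s$, and that $|\bar h(s_\ell)|^2\asymp n/\ell$. The adjoint state solves
\[
\partial_s\bar p=-\bar A^T\bar p+(L'/n)\big(|\bar h|^2I+2\bar h\bar h^T\big)\bar p,\qquad\bar p(1)=w,
\]
and $\partial_t\bar A=-(L'/n)\E_P[(\bar f-y)\bar p\bar h^T]$. Since $\partial_s\log(|\bar p||\bar h|)\ge-C$, we get $|\bar p(s_\ell)|\le C\sqrt{\ell/n}$. Take $\bar B_\ell=\int_{s_\ell}^{s_{\ell+1}}\bar A\,ds$ for $\ell\ge\ell_0$, and $\bar B_\ell=0$ otherwise. All barred objects are independent of the $O_\ell$ with $\ell\ge\ell_0$.

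\emph{Consistency at a fixed time.} For $\ell\ge\ell_0$ we have $|\hat h^\ell|\le n^{o(1)}$. For a fixed $h$ of this size, Taylor expansion and the fourth moments of a Haar matrix give
\[
\E\sigma_\ell(h)=h-\frac{|h|^2h}n+O(n^{-2+o(1)}),\qquad \E\,\partial\sigma_\ell(h)=I-\frac{|h|^2I+2hh^T}n+O(n^{-2+o(1)}),
\]
as well as $\E|\sigma_\ell(h)-h|^2\le n^{-2+o(1)}$. So $\hat h^\ell$ follows the Euler scheme for $\bar h$, up to errors $n^{-2+o(1)}$ and martingale increments of variance $n^{-2+o(1)}$. The Lipschitz constant of the drift in step $\ell$ is $C/\ell$, and $(L/\ell_0)^C=n^{o(1)}$. The Doob and Gronwall inequalities give
\be
\label{eq:consistent}
\E\max_{\ell\ge\ell_0}|\hat h^\ell-\bar h(s_\ell)|^2\le n^{-1+o(1)} .
\ee

For the backward pass, let $\E_\ell$ average over $O_\ell$ and set
\[
\Xi_\ell=\sum_{i\ge\ell}(\hat J_i-\E_i\hat J_i)(I+\bar B_i)^T\bar p(s_{i+1}),\qquad \tilde p^\ell=\bar p(s_\ell)+\Xi_\ell .
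\]
The summands are martingale differences in increasing $i$, with second moments at most $C/(ni)$. Thus $\E\max_\ell|\Xi_\ell|^2\le C\log n/n$. The residual $\varepsilon_\ell$ of Lemma~\ref{lem:stable} is the sum of two terms. One is the error in the Euler step for $\bar p$ with $\E_\ell\hat J_\ell$ as the Jacobian, which is controlled by Eq.~(\ref{eq:consistent}). The other is $(I-\hat J_\ell(I+\bar B_\ell)^T)\Xi_{\ell+1}$, where $\|I-\hat J_\ell\|_\op\le|O_\ell\hat h^\ell|_\infty^2$. Both have mean norm at most $n^{-3/2+o(1)}$, so $\E\sum_\ell|\varepsilon_\ell|\le n^{-1/2+o(1)}$. Since $O_\ell$ is independent of $(I+\bar B_\ell)^T\bar p(s_{\ell+1})$, the bound on $\Xi$ also gives $\E\Lambda^2\le C\log n$.

\emph{Closing the estimate.} For $\ell\ge\ell_0$, Eqs.~(\ref{eq:updates}) and (\ref{eq:apriori}) give
\[
\sqrt{n\ell}\,\|\dot B_\ell-\dot{\bar B}_\ell\|_\op\le C\max\big(|f-\bar f|+|p^{\ell+1}-\bar p(s)|+|\sigma_\ell(h^\ell)-\bar h(s)|\big),
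\]
with the maximum over training inputs and $s\in[s_\ell,s_{\ell+1}]$. For $\ell<\ell_0$, both this quantity and $|\dot h^1|$ are at most
\[
C\max|p^{\ell_0}|\le C\sqrt{\ell_0/n}+C\max|p^{\ell_0}-\bar p(0)| .
\]
At times when the event of Lemma~\ref{lem:stable} fails, we bound all these rates by $C$. Using $\Delta\le C$ to absorb the term $\Delta\max|\Xi_\ell|$, we obtain
\[
\Delta(t)\le\int_0^t\big[C(1+\Lambda)\Delta+\varepsilon\big]\,dt,\qquad\E\Lambda(t)\le C\sqrt{\log n},\qquad\E\,\varepsilon(t)\le C\sqrt{\ell_0/n}.
\]
By Markov's inequality, with probability tending to one, $\int\Lambda\le(\log n)^{3/4}$ and $\int\varepsilon\le\exp(-\frac13(\log n)^{7/8})$. Gronwall's inequality gives $\sup_t\Delta\le\exp(-\frac14(\log n)^{7/8})$.

Eq.~(\ref{eq:step}) holds at all times and implies $|f_t-\hat f_t|\le C\Delta\log n\to0$, where $\hat f=\langle w,\hat h^{L+1}\rangle$. By Eq.~(\ref{eq:consistent}), $\hat f_t-\bar f_t\to0$ in probability at each $t$. Both are $C$-Lipschitz in $t$, since $\|\dot{\bar B}_\ell\|_\op\le C/n$, so this convergence is uniform. Hence $f_t(x)$ converges to the limit model uniformly in $t$, in probability, for each $x$. Eq.~(\ref{eq:apriori}) bounds $|f_t(x)|$ by a constant, so we may integrate over $x$. \qed

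\subsection{Frozen kernel for $L\le n/(\log n)^4$}
\label{app:lazy}

Apply Lemma~\ref{lem:stable} with $\bar B_\ell=0$, $\ell_0=1$, and $\tilde p^\ell=p^\ell(0)$. Then $\varepsilon_\ell=0$, the event does not depend on $t$, and $\Delta\le C$ by Eq.~(\ref{eq:apriori}).

At $t=0$, condition on $O_1,\dots,O_\ell$. Let $Q$ be any rotation fixing $h^{\ell+1}$. Replacing $O_i$ by $O_iQ^T$ for $i>\ell$, and $w$ by $Qw$, preserves the law and sends $p^{\ell+1}$ to $Qp^{\ell+1}$. So $O_\ell p^{\ell+1}$ is a multiple of $\tanh(z^{(\ell)})$ plus an isotropic vector orthogonal to it, and its norm is at most one. With probability $1-O(1/n)$, all entries of both parts are $O(\sqrt{\log n/n})$ for every $\ell$. Then $\Lambda^2\le CL\log n/n$, and Lemma~\ref{lem:stable} gives
\[
|h^\ell(t)-h^\ell(0)|\le C,\qquad |p^\ell(t)-p^\ell(0)|\le C\sqrt{L\log n/n}.
\]
The output evolves by $\dot f(x')=-\E_P[(f-y)\Theta_t(x',x)]$, where
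\[
\Theta_t(x,x')=\frac{x\cdot x'}d\langle p^1(x),p^1(x')\rangle+\frac1n\sum_\ell\langle p^{\ell+1}(x),p^{\ell+1}(x')\rangle\langle\sigma_\ell(h^\ell(x)),\sigma_\ell(h^\ell(x'))\rangle .
\]
By Eq.~(\ref{eq:apriori}), $|\Theta_t|\le C\log n$ always. On the event above,
\[
|\Theta_t-\Theta_0|\le C\sqrt{L/n}\,(\log n)^{3/2}\le C(\log n)^{-1/2}.
\]
For each test input this event fails with probability $O(1/n)$. By Fubini's theorem,
\[
f_t-f_0+\int_0^t\E_P\big[(f_{t'}-y)\Theta_0(\cdot,x)\big]\,dt'\longrightarrow0
\]
in the population $L^2$ norm, uniformly in $t\le t_{\max}$ and in probability. This is the statement used in Sec.~\ref{sec:lower}. \qed

\end{document}
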